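# TRACKING ONE FAULT LINE AMONG MANY THAT CROSS: SHARP THRESHOLDS FOR FOUR TYPES OF DESIGN

Claude

*Autonomous unpublished manuscript*

A two-valued response surface changes value across each of $m$ smooth fault lines. The lines are independent, identically and diffusely distributed, and free to cross. The surface is observed with noise at $\nu$ points per unit area. We determine how large $\nu$ must be for one line to be tracked, with polylogarithmic memory, from an approximate starting point. The results hold up to logarithmic factors and in the worst case over the distribution of the lines. For lines of bounded curvature the threshold is $m^2$ for a square lattice, $m^{9/5}$ for a jittered grid, $m^{7/4}$ for a Poisson process and $m^{3/2}$ for a particular Poisson cluster process. For straight lines the exponents are $2$, $8/5$, $3/2$ and $1$. Above the threshold the whole surface can also be restored in polynomial time. Exhaustive search, however, restores the values at the design points from the smallest of the four thresholds onward, whichever design is used. In the intervening range, for jittered and Poisson designs, a line can be located at a random position along it, but the cost is $m^2/\nu$. This is so whether cost means responses read, memory in one adaptive pass, or polynomial degree. The lower bounds are unconditional, but do not cover all polynomial-time algorithms.

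*AMS subject classifications.* Primary 62G05; secondary 60D05, 68Q17.

*Key words and phrases.* Bounded independence, computational cost, edge detection, jittered grid, point process, spatial design, tracking.

**1. Introduction.** The accuracy with which a single fault line can be estimated is well understood; see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Hall and Rau (2000) showed that almost optimal accuracy can be had cheaply, by following the line from a starting point and consulting only the data near it. They also compared designs. With $\nu$ points per unit area, Poisson, Poisson cluster and jittered grid designs all give the rate $\nu^{-2/3}$, up to logarithmic factors, while a lattice gives essentially $\nu^{-1/2}$.

That theory concerns one curve which does not cross itself. Tracking has since been extended to corners and vertices [Cheng and Hall (2006), Hall, Qiu and Rau (2008)], and Horev et al. (2015) have studied edge detection on a computational budget. In such problems the edges are few, so that on a small enough scale nearly every stretch of an edge has the data on either side to itself.

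In this paper we ask how many lines may cross the region before tracking ceases to be possible, and whether global search can then still succeed. We consider a black-and-white surface whose color changes across each of $m$ independent random curves. These typically cut the region into about $m^2$ cells. An argument that treats one edge at a time needs data in the adjacent cells, and so needs $\nu$ to exceed $m^2$. The same order of sample size is needed to learn arbitrary Boolean combinations of $m$ half-planes, for which Bshouty et al. (1998) gave a polynomial-time method.

We show that tracking can succeed far below $m^2$, when most cells contain no data at all. How far below depends on the design. The table gives the critical intensities, omitting logarithmic factors.

| Method and design | Straight lines | Bounded curvature |
|---|---|---|
| Tracking, square lattice | $m^2$ | $m^2$ |
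| Tracking, jittered grid | $m^{8/5}$ | $m^{9/5}$ |
| Tracking, Poisson process | $m^{3/2}$ | $m^{7/4}$ |
| Tracking, cluster process of Section 3 | $m$ | $m^{3/2}$ |
| Exhaustive restoration at the design points, all four designs | $m$ | $m^{3/2}$ |

One principle accounts for the table. Let $M$ be the number of straight pieces needed to draw all the lines to accuracy $1/m$. Exhaustive search needs $M$ design *points*. Tracking needs $M$ *pairs* of design points at distance at most $1/m$. Designs that are equivalent for one line differ greatly in their supply of close pairs, and this gives the four exponents.

The transition is abrupt. With straight lines and a Poisson design, a line can be located from polylogarithmically many responses when $\nu$ is a little above $m^{3/2}$. A little below, about $m^{1/2}$ responses are necessary and sufficient. A tracker that is allowed to visit the entire data set, once and in any adaptive order, still needs about $m^{1/2}$ bits of memory.

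The lower bounds rest on a geometric fact. Below the threshold, for a suitable distribution of lines, the colors at any $m^2/\nu$ or so isolated design points are exactly independent. Bounded independence is a familiar source of difficulty for noisy parity equations on random hypergraphs, and our use of it follows the unique-neighbor argument for expander codes [Sipser and Spielman (1996)]. The work here lies in establishing it for the highly dependent incidences between points and curves in the plane. To pass from independence to memory we adapt an argument of Forbes and Kelley (2018), which builds on Haramaty, Lee and Viola (2018) and was extended to adaptive reading orders by Chen, Lyu, Tal and Wu (2023). For degree as a measure of difficulty see Hopkins (2018) and Schramm and Wein (2022). Our algorithm is a local Hough transform [Duda and Hart (1972)] applied to products of neighboring responses.

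The procedures are defined in Section 2. Section 3 states the results and their limitations, and Section 4 gives the proofs.

**2. Methodology.** A *fault line* is a curve which, in some orthonormal coordinates $(x_1,x_2)$ centered at the origin, is the graph of a function $g:\mathbb R\to\mathbb R$ with $|g'|\le\frac14$ and $|g''|\le\kappa$. Here $0\le\kappa\le1$. The coordinates are unknown and vary from line to line. The *sign function* of the line equals $1$ above the graph and $-1$ below it.

Let $f$ be the product of the sign functions of fault lines $\mathscr C_1,\dots,\mathscr C_m$, and call $f(x)$ the *color* of $x$. We observe
$$Z_i=f(X_i)+\varepsilon_i$$
at design points $X_i$ in $\mathscr R_+=[-1,1]^2$, and are interested in $\mathscr R=[-\frac12,\frac12]^2$. Put $Y_i=\operatorname{sgn}Z_i$, $L=\log\nu$ and
$$\ell=\min\{1,(\kappa m)^{-1/2}\},\qquad M=m/\ell .\tag{2.1}$$
Over a distance $\ell$ a fault line is straight to within $1/m$. We treat $m$ and $\kappa$ as known, and use the tuning constants
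$$r=\frac{L^{-12}}m,\quad R=\frac{L^{-9}}m,\quad R_0=\frac{L^{3}}m,\quad h=\frac{\ell}{L^{7}},\quad T=\lceil L^2\rceil,\quad b=\frac h{2T+1}.\tag{2.2}$$
The powers of $L$ are chosen to shorten the proofs and are not meant as practical recommendations.

Let $z$ be a point and $\omega$ a unit vector. A curve is *$u$-aligned* with $(z,\omega)$ if it has a point within $u$ of $z$ at which its tangent line makes an angle of at most $u/h$ with $\omega$.

*The pair test.* A *candidate* $(z,\omega)$ is a segment of length $h$ with center $z$ and direction $\omega$. Centers lie on a square grid of mesh $r/4$ in $[-\frac34,\frac34]^2$. Directions are taken from $\lceil 8\pi h/r\rceil$ equally spaced unit vectors. Divide a candidate into $2T+1$ parts of length $b$, and call the $T$ even-numbered parts its *pieces*.

Two design points *straddle* a piece if both lie within $10r$ of a common point of the piece, and they are on opposite sides of the line containing it, each at distance at least $r$ from that line. Using only the design, choose one straddling pair $(X_{i_t},X_{j_t})$ for each piece. *Accept* the candidate if all $T$ pairs exist and
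$$\sum_{t=1}^T Y_{i_t}Y_{j_t}<0.\tag{2.3}$$

*The tracker.* To *search around $(z,\omega)$ with tolerance $u$* is to test all candidates with center within $u$ of $z$ and direction within $u/h$ of $\omega$, and to return the first that is accepted.

We are given a *start* $(z_0,\omega_0)$, with $z_0\in\mathscr R$, with which $\mathscr C_1$ is $R_0$-aligned. First search around the start with tolerance $2R_0$. Thereafter, if the last candidate returned was $(z,\omega)$, search around $(z+2h\omega,\omega)$ with tolerance $LR$. Stop when nothing is accepted, when $\omega$ is more than one radian from $\omega_0$, or when $z\notin\mathscr R$. The estimate $\widehat{\mathscr C}$ is the polygonal path through the successive centers.

*Restoration without a start.* Divide $\mathscr R$ into equal squares with side between $h/2$ and $h$. For a square $Q$ with center $z_Q$, measure the distance between two lines by
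$$\Delta(\lambda,\lambda')=\min_\pm\ \sup_{\|x-z_Q\|\le2h}|A_\lambda(x)\pm A_{\lambda'}(x)|,$$
where $A_\lambda$ denotes signed distance from $\lambda$. Among the accepted candidates centered within $h$ of $z_Q$, select greedily a maximal set whose lines are more than $LR$ apart. On $Q$ let $\hat f$ be plus or minus the product of the sign functions of these lines, whichever gives the larger value of $\sum_{X_i\in Q}Y_i\hat f(X_i)$.

*Exhaustive search.* Divide $\mathscr R_+$ into equal squares with side $\sigma\asymp L^{80}\max(m/\nu,\nu^{-1/2})$, and put $k=\lceil L(1+m\sigma)\rceil$. Consider the straight lines within distance $2$ of the origin whose offset and angle are multiples of $\nu^{-3}$. Let $\mathscr F$ consist of the products of at most $k$ of their sign functions, and the negatives of these products. On each square let $\tilde f$ maximize $\sum Y_iF(X_i)$ over $F\in\mathscr F$, the sum being over the design points in that square.

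**3. Theoretical properties.** Throughout, $\nu\to\infty$ and $\nu^{1/4}\le m\le\nu^2$, and $\kappa$ may vary with $\nu$. We write $\alpha\ll\alpha'$, or $\alpha'\gg\alpha$, if $\alpha'/\alpha$ diverges faster than every power of $L$. The lines, the design and the errors are mutually independent.

Condition $(\mathrm C_{\rm rs})$ on the response surface is that $\mathscr C_1,\dots,\mathscr C_m$ are independent with a common law $\Pi$ and that, for a fixed $B\ge2$, all $z$ and $\omega$, and all $0<u\le v$,
$$\Pi\{\text{the curve has a point within $u$ of $z$ with tangent within angle $v$ of $\omega$}\}\le Buv .$$
The law $\Pi$ is unknown and may vary with $\nu$. Our upper bounds are uniform in $\Pi$.

Condition $(\mathrm C_{\rm err})$ is that the errors are independent with a fixed, symmetric, strictly positive density $\varphi$.

Condition $(\mathrm C_{\rm st})$ is that $\mathscr C_1$ and the start are jointly independent of the other lines, the design and the errors, and that a start is supplied with probability bounded away from zero. Statements about locating or tracking $\mathscr C_1$ are conditional on its being supplied. We call the start *spread* if, given $\mathscr C_1$, the probability that $z_0$ lies in a disc of radius $h$ is $O(h)$, uniformly over discs and curves.

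Condition $(\mathrm C_{\rm pp})$ is that the design is the restriction to $\mathscr R_+$ of one of the following processes. With each we associate a critical intensity $\nu^*$.

- *Lattice:* a square lattice of mesh $\nu^{-1/2}$. Here $\nu^*=m^2$.
- *Jittered grid:* one uniform point, independently, in each cell of that lattice. Here $\nu^*=(m^3M)^{2/5}$.
- *Poisson:* a homogeneous Poisson process of intensity $\nu$. Here $\nu^*=mM^{1/2}$.
- *Cluster:* a Poisson process of parents with intensity $\nu/2$, together with one offspring per parent. Independently for each parent, the offspring is uniform in the disc of radius $2^{-J}$ about it, where $J$ is uniform on $\{0,\dots,\lceil3\log_2\nu\rceil\}$. Here $\nu^*=M$.

All four conditions are assumed from now on. Note that $M\le\nu^*\le m^2$.

We consider two tasks. The first is the least that a tracker must do: estimate the point where $\mathscr C_1$ meets the line through $z_0$ perpendicular to $\omega_0$. A procedure *resolves* $\mathscr C_1$ if its mean squared error for this point is $o(m^{-2})$, so that the error is small compared with the typical gap between faults. For the second task, an estimator $F$ with values $\pm1$ *restores the colors* if
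$$\operatorname{err}(F)\equiv\nu^{-1}E\,\#\{X_i\in\mathscr R:F(X_i)\ne f(X_i)\}\to0 .$$

A procedure may make free use of the design, the start and independent randomness. We say it has *cost at most $K$* if it is of at least one of the following types.

(a) It reads at most $K$ responses, chosen adaptively.

(b) Its output is a sum of integrable functions of at most $K$ responses each. This includes polynomials of degree $K$ when the moments exist.

(c) It is a *$K$-bit tracker*. That is, it has at most $2^K$ states. At each step, depending on the step number and its state, it either stops and gives its output, or reads one response and changes state. It never reads a response twice.

No limit is placed on computing time in any of the three. A function of the signs of $K$ responses selected in advance is of all three types.

THEOREM 1. *Suppose $\nu\gg\nu^*$.*

(i) *With probability tending to $1$, the tracker of Section 2 continues until it leaves $\mathscr R$, takes $O(h^{-1})$ steps, and gives a path $\widehat{\mathscr C}$ lying within $O(L^{-9}/m)$ of $\mathscr C_1$. It reads no response twice and needs at most $L^{48}$ bits of working memory.*

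(ii) *Its first step resolves $\mathscr C_1$, using the signs of at most $L^{48}$ responses selected in advance.*

(iii) *The estimator $\hat f$ is computable in time polynomial in $\nu$ and restores the colors. The expected area of $\{x\in\mathscr R:\hat f(x)\ne f(x)\}$ also tends to $0$.*

The lower bounds use one particular law, $\Pi_0$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ which vanishes outside $[0,1]$ and equals $1$ on $[\frac14,\frac34]$. Put
$$w=L^2/m,\qquad a=(w\sup|\psi''|/\kappa)^{1/2},$$
with $1/a=0$ if $\kappa=0$. Let $\theta$, $s$ and $U$ be uniform on $[0,\pi)$, $[-2,2]$ and $[0,1]$, and let $\xi_q$, $q\in\mathbb Z$, be uniform on $\{0,1\}$, all independent. Under $\Pi_0$, in coordinates rotated through $\theta$, the curve is the graph of
$$g(t)=s+w\sum_q\xi_q\,\psi(U+t/a-q).\tag{3.1}$$
Call $(\theta,s,U)$ its *frame*. A start is supplied when $|s_1|\le\frac14$. In the coordinates of $\mathscr C_1$ it has position $(t_0,s_1)$, with $t_0$ uniform on $[-\frac14,\frac14]$, and points along the first axis. We check in Section 4.3 that $(\mathrm C_{\rm rs})$ and $(\mathrm C_{\rm st})$ hold and that this start is spread.

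THEOREM 2. *Suppose the design is a lattice, a jittered grid or Poisson, that $\nu\ll\nu^*$, and that $\Pi=\Pi_0$ with the start just described. Put $D=\lfloor m^2/(\nu L^8)\rfloor$. The following hold even if the frames of all $m$ lines are disclosed.*

(i) *Every procedure of cost at most $D/L$ for locating $\mathscr C_1$ has mean squared error at least $\{\frac1{16}-o(1)\}L^4m^{-2}$.*

(ii) *If each $F(X_i)\in\{\pm1\}$ is computed by its own procedure of cost at most $D/L$, then $\operatorname{err}(F)\ge\eta-o(1)$. Here $\eta=\frac12\int\min\{\varphi(z-1),\varphi(z+1)\}\,dz>0$ is the least error rate available from a single response.*

(iii) *There is a scrambled model, in which the colors of all but an expected $o(\nu)$ design points are replaced by independent fair signs, with the following property. Conditionally on the design and the frames, outside an event of probability $O(\nu^{-1})$, any $D$ responses have exactly the same joint law in the true and scrambled models.*

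THEOREM 3. (i) *If $\nu\gg M$, then $\tilde f$ restores the colors, for each of the four designs.*

(ii) *If $\nu\gg M$, the design is a jittered grid or Poisson, and the start is spread, then $\mathscr C_1$ can be resolved from the signs of at most $L^{208}(1+m^2/\nu)$ responses selected in advance.*

(iii) *If $\nu\ll M$ and $\Pi=\Pi_0$, with the start described above, then for none of the four designs does any procedure resolve $\mathscr C_1$ or restore the colors.*

COROLLARY. *Consider a jittered grid or Poisson design. The least cost of resolving $\mathscr C_1$, uniformly over laws $\Pi$ and spread starts, is as follows, up to powers of $\log\nu$:*
$$\text{impossible if }\nu\ll M;\qquad m^2/\nu\ \text{ if }M\ll\nu\ll\nu^*;\qquad 1\ \text{ if }\nu\gg\nu^*.$$
*This is true separately for each of the measures of cost* (a), (b) *and* (c).

REMARK 3.1 (How many lines can be tracked). For $\kappa=1$, the number of lines that a tracker with polylogarithmic memory can tolerate is, up to logarithmic factors, $\nu^{1/2}$, $\nu^{5/9}$, $\nu^{4/7}$ and $\nu^{2/3}$ for the lattice, jittered, Poisson and cluster designs, respectively. The first and last are the reciprocals of the two single-line rates of Hall and Rau (2000). Wherever $\ll$ is assumed, the proofs need only a sufficiently large fixed power of $L$.

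REMARK 3.2 (Other designs). Parts (i) and (ii) of Theorem 1 use the design only through the conclusion of Lemma 1 below. Part (i) of Theorem 2 uses only the conclusion of Lemma 3 and the relation $\nu\ll m^2$. Both conclusions can be checked for a given point set. Adding close pairs to a design is a known device for estimating covariances in geostatistics [Diggle and Lophaven (2006)]. Here it removes a polynomial gap between tracking and exhaustive search.

REMARK 3.3 (What is not proved). Theorem 2 does not exclude polynomial-time methods of high degree that hold all the data in memory. Part (iii) is evidence against them of the usual low-degree kind, and we conjecture that none restores the colors under $\Pi_0$ when $\nu\le(\nu^*)^{1-\epsilon}$. Bounded independence cannot by itself prove this; see Błasiok, Lou, Rosen and Sudan (2026). Also, for the lattice with $M\ll\nu\ll m^2$, we show that exhaustive search restores the colors at the design points, but not that it locates the lines.

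**4. Proofs of the theorems.**

4.1. *Intuitive outline of the proofs.* Two points much closer together than $1/m$ nearly always have the same color, unless they lie on opposite sides of the line being followed. The product of their responses therefore sees that line and ignores the other $m-1$. A line can be extrapolated over a distance $\ell$, so we need a few straddling pairs in each stretch of that length. This amounts to having about $M$ close pairs in all.

For $\nu<m^2$, and ignoring logarithms, the number of pairs within distance $1/m$ is $\nu$ for the cluster process, $\nu^2/m^2$ for the Poisson process and zero for the lattice. For the jittered grid it is $\nu^{5/2}/m^3$, because both points must lie near the common edge of two cells. These counts give the values of $\nu^*$.

For the converse, each bit in (3.1) reverses the colors in a thin lens of width about $1/m$. If close pairs are scarce, few lenses contain a member of one, and we can afford to disclose the bits of those lenses. Now take $t$ of the remaining design points. The sum of the reciprocal distances from one of them to the others is at most about $(t\nu)^{1/2}$. So if $t$ is well below $m^2/\nu$, a lens through that point usually misses the others. A single such lens makes the product of the $t$ colors a fair sign. The chance that there is no such lens is small enough to be summed over all sets of $t$ points.

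Finally, a square of side $\sigma$ contains $\nu\sigma^2$ points and meets $m\sigma$ lines. The points outnumber the lines once $\sigma>m/\nu$, at which stage there are $m^2/\nu$ of each. This is why exhaustive search meets the lower bound.

4.2. *Proof of Theorem 1.* In all the proofs $\nu$ is large, and $C,c$ are positive constants depending only on $B$, $\varphi$, $\psi$ and the constants in the assumptions on the start. Since $m\ell\ge m^{1/2}$, we have $R_0\ll h$. By $(\mathrm C_{\rm err})$, $Y_i=f(X_i)\zeta_i$, where the $\zeta_i$ are independent signs, independent of the lines, with mean $\beta=P(|\varepsilon_1|<1)>0$.

If $N$ is Poisson, or a sum of independent indicators, then
$$P(N\ge t)\le(e\,EN/t)^t.\tag{4.1}$$
From $(\mathrm C_{\rm rs})$,
$$P\{\operatorname{dist}(z,\mathscr C_j)\le u\}\le2Bu,\qquad P\{\mathscr C_j\text{ is $u$-aligned with }(z,\omega)\}\le Bu^2/h.\tag{4.2}$$

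Since $\kappa h^2\le r/L^2$, Taylor's theorem gives the following property, which we call *flatness*. Within distance $10h$ of any of its points, a fault line stays within $Cr/L^2$ of its tangent at that point, and its direction changes by at most $Cr/(hL^2)$. In that disc the sign functions of the curve and the tangent agree, except within $Cr/L^2$ of both.

There are at most $\nu^7$ candidates. It follows at once that $\hat f$ is computable in polynomial time.

LEMMA 1. *If $\nu\gg\nu^*$, then with probability $1-O(\nu^{-1})$ every piece of every candidate is straddled.*

PROOF. It suffices to show that a given piece fails with probability at most $e^{-\Lambda}$, where $\Lambda\gg1$. Let $\omega$ be its direction and $n$ its unit normal.

*Poisson design.* Mark $\lfloor b/(10r)\rfloor$ points $y$ on the piece, $10r$ apart. For each, the two discs of radius $r$ centered at $y\pm2rn$ are both occupied with probability at least $c\min(1,\nu r^2)^2$. These events are independent, so we may take $\Lambda=c\min(b/r,\nu^2r^3b)$. Up to powers of $L$, the two terms are $m\ell$ and $(\nu/\nu^*)^2$.

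*Lattice or jittered grid, with $\nu r^2\ge1$.* For $y$ on the piece, the discs of radius $2r$ centered at $y\pm3rn$ each contain a whole cell, and so a design point. This settles the lattice, for which $\nu\gg m^2$.

*Jittered grid, with $\nu r^2<1$.* Since $\nu\ge M$, we have $b\nu^{1/2}\gg1$. The piece crosses at least $cb\nu^{1/2}$ parallel grid lines, at an angle of at least $\pi/4$. At a crossing $y$, consider the discs of radius $r$ centered at $y\pm(4r\omega+2rn)$. One point from each would straddle the piece.

The two centers are on opposite sides of the grid line, at distance at least $(4r-2r)/\sqrt2>r$ from it. Hence the discs meet different cells and are occupied independently, each with probability at least $1-\exp(-\pi\nu r^2)\ge c\nu r^2$. Using every twentieth crossing makes the trials independent. Thus we may take $\Lambda=cb\nu^{5/2}r^4$, which is $(\nu/\nu^*)^{5/2}$ up to a power of $L$.

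*Cluster design.* Consider a parent at $y+un$, with $y$ on the piece and $r\le u\le2r$. With probability at least $c/L$ we have $2^{-J}\in[5r,10r)$ and the offspring lies within $r$ of $y-2rn$. The number of such parents is Poisson with mean at least $c\nu br/L$, which is $\nu/M$ up to a power of $L$. $\square$

Now condition on a design for which the conclusion of Lemma 1 holds.

LEMMA 2. *With probability $1-O(\nu^{-1})$, the following hold for every candidate. If no fault line is $R$-aligned with it, then it is rejected. If one fault line is $(r/4)$-aligned with it and no other is $R$-aligned, then it is accepted.*

PROOF. Fix a candidate. Suppose a curve separates two of its pairs. The curve then passes within $10r$ of two points of the candidate that are at least $b$ apart. By flatness it is $CTr$-aligned with the candidate, and so $R$-aligned. Thus a curve that is not $R$-aligned separates at most one pair.

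An $(r/4)$-aligned curve stays within $r/2$ of the line of the candidate along the whole stretch occupied by the pairs. It therefore separates all $T$ pairs.

By (4.2), the number of curves that separate at least one pair has mean at most $20BmrT=20BL^{-12}T$. By (4.1), it is less than $T/4$ with probability at least $1-e^{-T}$. On that event, $\sum_tf(X_{i_t})f(X_{j_t})$ is at least $T/2$ in the first case of the lemma and at most $-T/2$ in the second.

The pairs are disjoint, since $b>20r$. Given the curves, the sum in (2.3) therefore has independent terms, and its mean is $\beta^2\sum_tf(X_{i_t})f(X_{j_t})$. By Hoeffding's inequality it gives the wrong decision with probability at most $\exp(-\beta^4T/8)$. Summing over the candidates completes the proof. $\square$

*Proof of* (ii). The first search examines $O\{(R_0/r)^3\}=O(L^{45})$ candidates, and so $O(L^{47})$ responses. One of these candidates is $(r/4)$-aligned with $\mathscr C_1$. If another curve is $R$-aligned with any of them, then it is $3R_0$-aligned with the start. By (4.2) this has probability at most
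$$9BmR_0^2/h\le CL^{13}m^{-1/2}.$$
Otherwise, on the event of Lemma 2, the search returns a candidate that is $R$-aligned with $\mathscr C_1$.

Report the point where the line of the returned candidate meets the perpendicular through $z_0$, or report $z_0$ if nothing is returned. The error is at most $CR$ outside an event of probability $O(\nu^{-c})$, and is always at most $CR_0$. The mean squared error is therefore $o(m^{-2})$.

*Proof of* (i). Let $(y_q,\omega_q)$ be the points and tangents of $\mathscr C_1$ at the $O(1/h)$ abscissas in $h\mathbb Z\cap[-2,2]$. By (4.2), the probability that some other curve is $CLR$-aligned with one of them is at most a constant times
$$m(LR)^2/h^2=L^{-2}/(m\ell^2)\le L^{-2}.$$
Exclude this event, as well as those excluded in the proof of (ii).

Suppose $\mathscr C_1$ is $R$-aligned with the current candidate $(z,\omega)$. By flatness it is $5R$-aligned with $(z+2h\omega,\omega)$, so the next search includes a candidate with which it is $(r/4)$-aligned. If another curve were $R$-aligned with a candidate in that search, it would be $2LR$-aligned with $(z+2h\omega,\omega)$. By flatness it would then be $CLR$-aligned with the nearest $(y_q,\omega_q)$, which has been excluded. So by Lemma 2 the search returns a candidate that is $R$-aligned with $\mathscr C_1$.

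By induction this holds at every step, and flatness places $\widehat{\mathscr C}$ within $CR$ of $\mathscr C_1$. The direction of $\mathscr C_1$ varies by at most half a radian, so the tracker stops only on leaving $\mathscr R$.

Whatever the data, each search uses responses within $h/2+3R_0$ of the point around which it is made. Successive such points advance in the direction $\omega_0$ by at least $2h\cos1-2R_0>h+6R_0$. Hence there are $O(1/h)$ steps, and different steps use different responses. It is enough to store the current candidate and the signs read in the current step.

*Proof of* (iii). Fix a square $Q$. For each curve $\mathscr C_j$ that comes within $2h$ of $z_Q$, let $\lambda_j$ be its tangent at a point nearest to $z_Q$. If $\mathscr C_j$ is $R$-aligned with a candidate used for $Q$, then the line of that candidate is within $CR$ of $\lambda_j$ in the distance $\Delta$.

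Call $Q$ *good* if the $\lambda_j$ are more than $3LR$ apart. If $\Delta(\lambda_j,\lambda_{j'})\le3LR$, then $\mathscr C_{j'}$ is $CLR$-aligned with the point and direction that define $\lambda_j$. By (4.2),
$$P(Q\text{ is not good})\le Cm^2\cdot h\cdot(LR)^2/h=CL^{-16}.$$

Let $Q$ be good and let the event of Lemma 2 hold. Each selected line is within $CR$ of exactly one $\lambda_j$. No two selected lines correspond to the same $j$, because $2CR<LR$. If $\mathscr C_j$ meets $Q$, it is $(r/4)$-aligned with a candidate used for $Q$. Goodness prevents any other curve from being $R$-aligned with that candidate, which is therefore accepted. By maximality some selected line is within $LR$ of it, and this line must correspond to $j$.

Curves that miss $Q$ have constant sign there. Hence one of the two choices for $\hat f$ equals $f$ on $Q$, except within $CR$ of a curve.

Let $n_Q$ be the number of design points in $Q$, and $e_Q$ the number of these that lie within $CR$ of a curve. If the other choice is made, then $\sum_{X_i\in Q}\zeta_i\le2e_Q$. This requires either $n_Q\le4e_Q/\beta$ or $\sum_{X_i\in Q}\zeta_i\le\beta n_Q/2$. The latter event has probability at most $\exp(-\beta^2n_Q/8)$, and $n_Q$ times this quantity is bounded. By (4.2), $Ee_Q\le CmRn_Q$.

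Summing over squares, the expected number of design points that lie in a square which is not good, in a square with the wrong choice, or within $CR$ of a curve, is at most
$$C(L^{-16}+L^{-9})\sum_Qn_Q+Ch^{-2}.$$
Here $h^{-2}=o(\nu)$, since $\nu h^2\ge m\ell L^{-14}$. The exceptional events of Lemmas 1 and 2 contribute $o(\nu)$, because the number of design points has second moment $O(\nu^2)$. Thus $\operatorname{err}(\hat f)\to0$.

Since $\nu h^2\gg1$, Chernoff's inequality shows that with probability tending to $1$ every $n_Q$ exceeds $c\nu h^2$. The bound above then controls the total area of the squares that are not good or have the wrong choice. The set within $CR$ of the curves has expected area $O(mR)$. This proves the statement about area. $\square$

4.3. *Proof of Theorem 2.* We first check the conditions for $\Pi_0$. We have $|g''|\le\kappa$ and $|g'|\le Cw/a\to0$. Let $z$ have coordinates $(z_1,z_2)$ in the rotated axes. The event in $(\mathrm C_{\rm rs})$ implies that $|g(z_1)-z_2|\le2u$, and that the tangent at abscissa $z_1$ is within angle $2v$ of $\omega$. The process $g-s$ is stationary, so the direction of this tangent is uniform modulo $\pi$. Also $s$ is independent of $(\theta,g-s)$ and has density $\frac14$. The probability is therefore at most $4uv/\pi\le2uv$.

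Put $a'=\min(a,2)$, and note that $\ell\le a'\le CL\ell$. Since $w\le R_0$ and $Cw/a\le R_0/h$, the curve $\mathscr C_1$ is $R_0$-aligned with the start. The start is spread because $t_0$ is uniform.

The $q$th *lens* of a curve is the set
$$\{x:0<x_2-s<w\,\psi(U+x_1/a-q)\}.$$
It depends only on the frame. Changing $\xi_q$ reverses the colors in this lens and nowhere else. Two design points in the same lens are within $2a'$ of each other.

Put
$$\rho=L^6/m,\qquad \mu=M/L^7.$$
A design point is *crowded* if another design point lies within $\rho$ of it, and *isolated* otherwise. A point set is *$\alpha$-sparse* if, for every $u>0$, every disc of radius $u$ contains at most $L^3(1+\alpha u^2)$ of its points.

LEMMA 3. *Under the conditions of Theorem 2, with probability $1-O(\nu^{-1})$ the design is $\nu$-sparse and the set of crowded points is $\mu$-sparse.*

PROOF. Since $\nu\ll m^2$, we have $\nu\rho^2\to0$. The lattice has no crowded points and is clearly $\nu$-sparse.

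For the other two designs, it is enough to prove the bounds with $L^{5/2}$ in place of $L^3$ for a polynomial number of discs: those with dyadic radius $u\in[\nu^{-2},8]$, centered on a grid of mesh $u/2$. For the whole design this follows from (4.1).

In the jittered case, a point is crowded only if it lies within $\rho$ of the edge of its cell and a point of a neighboring cell lies within $\rho$ of it. This has probability at most $C\nu^{3/2}\rho^3$. A disc of radius $u$ meets at most $C(1+\nu u^2)$ cells, and $\nu^{5/2}\rho^3\le\mu$ because $\nu\ll\nu^*$. So the expected number of crowded points in those cells is at most $C(1+\mu u^2)$. Split the cells into nine classes according to their coordinates modulo 3. Within a class the crowding indicators are independent, and (4.1) applies.

In the Poisson case, tile the plane by squares of side $\rho$. Mark a tile if it and its eight neighbors together contain at least two points, an event of probability at most $C\nu^2\rho^4$. Every crowded point is in a marked tile. Since $\nu^2\rho^2\le\mu$, the expected number of marked tiles meeting a disc of radius $u$ is at most $C(1+\mu u^2)$. Using nine classes and (4.1) again, there are at most $L^{5/4}(1+\mu u^2)$ of them, except with probability $O\{\exp(-L^{5/4})\}$. Similarly, no tile that meets $\mathscr R_+$ contains more than $L^{5/4}$ points. $\square$

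Condition on a design with these two properties. The next lemma is the main step.

LEMMA 4. *With probability $1-O(\nu^{-1})$, the frames of $\mathscr C_2,\dots,\mathscr C_m$ have the following property. For every nonempty set $S$ of at most $D$ isolated points, one of their lenses contains exactly one point of $S$ and no crowded point.*

PROOF. Consider $t$ points of an $\alpha$-sparse set, at distances $\rho\le d_1\le\dots\le d_t$ from a point $p$. Then $i\le L^3(1+\alpha d_i^2)$, and so $d_i^2\ge i/(2L^3\alpha)$ when $i>2L^3$. Therefore
$$\sum_{i\le t}d_i^{-1}\le2L^3/\rho+3(L^3\alpha t)^{1/2}.\tag{4.3}$$

Fix $S$ and $p\in S$. Let $S_p$ consist of the other points of $S$ and the crowded points within $2a'$ of $p$. There are at most $L^3(1+4\mu a'^2)$ of the latter. Every point of $S_p$ is further than $\rho$ from $p$, since $p$ is isolated.

Call $\theta$ *clear* for $p$ if, in the axes rotated through $\theta$, the second coordinate of every point of $S_p$ differs from that of $p$ by more than $w$. A point at distance $d$ from $p$ rules out at most a fraction $w/d$ of the angles. Applying (4.3) to each of the two parts of $S_p$, the fraction of angles that are not clear is at most
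$$\frac{4L^3w}\rho+3w(L^3\nu D)^{1/2}+3L^3w\mu^{1/2}+6L^3w\mu a'.$$
These four terms are bounded by $4L^{-1}$, $3L^{-1/2}$, $3L^5m^{-1/4}$ and $CL^{-1}$, respectively. For the third we used $M\le m^{3/2}$, and for the fourth $wa'\le CL^3/M$. Hence at least half of all angles are clear.

For a single frame, let $A_p$ be the event that the following three things occur:

- $\theta$ is clear for $p$;
- $p=(p_1,p_2)$ lies in the strip $0<x_2-s<w$;
- the fractional part of $U+p_1/a$ lies in $[\frac14,\frac34]$.

Then $P(A_p)\ge\frac12\cdot\frac w4\cdot\frac12=w/16$. On $A_p$ the point $p$ lies in a lens, that lens contains no crowded point, and the whole strip contains no other point of $S$. The last fact also shows that the events $A_p$, for $p\in S$, are disjoint.

So the probability that none of the $m-1$ frames supplies a suitable lens is at most
$$\exp\{-(m-1)w|S|/16\}\le\exp(-L^2|S|/17).$$
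The design has at most $\nu^2$ points, and $\sum_{t\ge1}\nu^{2t}\exp(-L^2t/17)=O(\nu^{-1})$. $\square$

Let $\mathscr H$ be the $\sigma$-field generated by all the frames, by $t_0$, by all the bits of $\mathscr C_1$, and by the bits of every lens that contains a crowded point. The colors of crowded points are $\mathscr H$-measurable. Given $\mathscr H$, the remaining bits are independent and fair.

On the event of Lemma 4, for each set $S$ considered there, changing one of the remaining bits reverses $\prod_{p\in S}f(p)$. This product therefore has conditional mean zero. The joint law of a set of signs is determined by the means of such products, and so
$$\text{given }\mathscr H,\text{ the colors of any }D\text{ isolated points are independent fair signs.}\tag{4.4}$$

Define the scrambled model by replacing the colors of all isolated points with independent fair signs. The expected number of crowded points is at most $C\nu\cdot\nu\rho^2=o(\nu)$. Part (iii) of the theorem now follows from (4.4).

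Property (4.4) deals directly with procedures of types (a) and (b). For type (c) we need the following version of the argument of Forbes and Kelley (2018), which we prove for real-valued responses read in an adaptive order.

LEMMA 5. *Let $Z_i=x_i+\varepsilon_i$ for $1\le i\le N$, where $x$ is independent of the errors and any $2d$ of the $x_i$ are independent fair signs. The probability that a $K$-bit tracker gives an output in a given set differs from its value for fully independent signs by at most $2(N+1)2^K\tau^d$. Here $\tau<1$ depends only on $\varphi$.*

PROOF. Put $\bar\varphi(z)=\frac12\{\varphi(z-1)+\varphi(z+1)\}$, and define $\chi$ by $\varphi(z\mp1)=\bar\varphi(z)\{1\pm\chi(z)\}$. Then $\int\chi\bar\varphi=0$, and $\tau^2\equiv\int\chi^2\bar\varphi<1$ because $|\chi|<1$.

Represent the tracker by a directed graph whose nodes are the reachable pairs (step, state). There are $V\le(N+1)2^K$ nodes. A nonterminal node $u$ reads a response $Z_{i(u)}$. Given $x$, it passes to node $v$ with probability $p_{uv}+q_{uv}x_{i(u)}$, where $p_{uv}\ge0$ and $\sum_vp_{uv}=1$.

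Every path from the initial node reads distinct responses. This follows by induction: a path that has read distinct responses so far is followed for some data, so its next response is new. Consequently the probability of following a path, given $x$, is the product of the factors $p_{uv}+q_{uv}x_{i(u)}$ along it.

Let $F(x)$ be the probability of an output in the given set. Expand the product for each path that leads to such an output. The terms containing fewer than $d$ of the $q$'s add up to a multilinear polynomial $F_0$ of degree less than $d$. Split each other term at the node reached just after its $d$th $q$. This gives
$$F(x)=F_0(x)+\sum_vH_v(x)G_v(x).$$
Here $G_v(x)\in[0,1]$ is the probability of the required output starting from $v$, and $H_v$ is multilinear and homogeneous of degree $d$.

Let $W_v$ be the part of degree $d$ in the probability of visiting $v$. Classifying its terms by whether the last factor is a $q$ or a $p$, we obtain
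$$W_v=H_v+\sum_up_{uv}W_u .$$
For $|S|=d$, the coefficient of $\prod_{i\in S}x_i$ in $W_v$ is
$$\bar E\Big\{I(v\text{ is visited})\prod_{i\in S}\chi(Z_i)\Big\},$$
where under $\bar E$ the $Z_i$ are independent with density $\bar\varphi$. The functions $\tau^{-d}\prod_{i\in S}\chi(Z_i)$ are orthonormal. By Bessel's inequality $\|W_v\|\le\tau^d$, where $\|\cdot\|$ is the Euclidean norm of the coefficients. It follows that $\sum_v\|H_v\|\le2V\tau^d$.

When any $2d$ signs are independent, $EF_0$ is the constant term of $F$, which is the value of $EF$ under full independence. Moreover $E|H_vG_v|\le(EH_v^2)^{1/2}=\|H_v\|$. The lemma follows. $\square$

We apply Lemma 5 after conditioning on the responses at crowded points. This leaves a tracker that reads only isolated points and has no more nodes than before. With $K\le D/L$ and $d=\lfloor(D-1)/2\rfloor$, the bound is at most $C\nu^22^{D/L}\tau^{D/2}$. It tends to zero because $D\gg1$.

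*Proof of* (i). Let $\xi$ be the bit of the lens of $\mathscr C_1$ whose range of abscissas contains $t_0$. Since $t_0$ and $s_1$ are uniform on $[-\frac14,\frac14]$, for any fixed point $p$,
$$P(p\text{ lies in this lens})\le8a'w\le CL^3/M.\tag{4.5}$$
There are at most $L^3(1+2\mu)$ crowded points. So the lens contains one with probability $O(L^{-1})$.

Let $\mathscr A$ be the event that the conclusion of Lemma 4 holds, that the lens contains no crowded point, and that the fractional part of $U_1+t_0/a$ lies in $[\frac14,\frac34]$. This event is determined by the frames and $t_0$, and $P(\mathscr A)\to\frac12$. On $\mathscr A$ the point to be estimated has second coordinate $s_1+w\xi$.

On $\mathscr A$, condition on all the variables that generate $\mathscr H$ except $\xi$. The colors of crowded points do not depend on $\xi$, and (4.4) holds for each value of $\xi$. Thus any $D$ responses have the same joint law for $\xi=0$ as for $\xi=1$.

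An estimator of type (b) then has the same mean in the two cases, so its conditional mean squared error is at least $w^2/4$. For types (a) and (c), the probability of reporting a second coordinate above $s_1+w/2$ is the same in the two cases, exactly for (a) and up to $o(1)$ for (c). The error is therefore at least $w/2$ with conditional probability at least $\frac12-o(1)$. In every case the mean squared error is at least $\{\frac1{16}-o(1)\}w^2$.

*Proof of* (ii). Let $X_i$ be isolated. Given $\mathscr H$, $f(X_i)$ and $Z_i$, the colors of any $D-1$ other isolated points are still independent fair signs. So the probability that $F(X_i)=f(X_i)$ is the same as in the scrambled model, exactly for types (a) and (b), and up to a uniform $o(1)$ for type (c). In the scrambled model only $Z_i$ carries information about the color of $X_i$, so the error probability is at least $\eta$. The expected number of isolated points in $\mathscr R$ is $\{1-o(1)\}\nu$, and (ii) follows. $\square$

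4.4. *Proof of Theorem 3.*

*Proof of* (i). Since $\nu\gg M$, we have $m/\nu\ll\ell$ and $\nu^{-1/2}\le m^{-1/4}\ell$. Hence $\sigma\ll\ell$. Note also that $|\mathscr F|\le\nu^{7k}$.

Fix the design and a square $Q$. By (4.1) and (4.2), at most $k$ curves meet $Q$, with probability $1-O(\nu^{-1})$. In that case replace each of them by its tangent at a point of $Q$, with offset and angle rounded. This gives $F^*\in\mathscr F$ which equals $f$ on $Q$, except within $C(\kappa\sigma^2+\nu^{-3})$ of a curve.

For $F\in\mathscr F$, let $I(F)$ be the set of indices $i$ with $X_i\in Q$ and $F(X_i)\ne f(X_i)$. The definition of $\tilde f$ gives
$$\sum_{i\in I(\tilde f)}\zeta_i\le\sum_{i\in I(F^*)}\zeta_i\le|I(F^*)|.$$
By Hoeffding's inequality and a union bound, with probability $1-O(\nu^{-1})$ we have $\sum_{i\in I(F)}\zeta_i\ge\beta|I(F)|/2$ for all $F\in\mathscr F$ with $|I(F)|\ge CkL$. On that event
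$$|I(\tilde f)|\le CkL+2|I(F^*)|/\beta .$$
Summing over squares, and using (4.2) and $m\kappa\le\ell^{-2}$, we obtain
$$\operatorname{err}(\tilde f)\le C\Big\{\frac{L^2(1+m\sigma)}{\nu\sigma^2}+\frac{\sigma^2}{\ell^2}+\frac1\nu\Big\}=O(L^{-78}).\tag{4.6}$$
The same bound holds with $\mathscr R_+$ in place of $\mathscr R$.

*Proof of* (ii). For jittered and Poisson designs, given the curves, $|I(F)|$ is Poisson or a sum of independent indicators. Its mean is $\nu$ times the area of $Q\cap\{F\ne f\}$. By Chernoff's inequality, with probability $1-O(\nu^{-1})$ this mean is at most $2|I(F)|+CkL$ for all $F\in\mathscr F$. Writing $\mathscr E=\{x\in\mathscr R_+:\tilde f(x)\ne f(x)\}$, we deduce as in (4.6) that
$$E\{\operatorname{area}(\mathscr E)\}=O(L^{-78}).\tag{4.7}$$

For every piece of every candidate, draw an artificial pair $y\pm un$, independently of all else. Here $n$ is the normal to the piece, $y$ is uniform on the piece and $u$ is uniform on $[r,2r]$. Carry out the first step of the tracker with these pairs, using values of $\tilde f$ in place of the $Y_i$.

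If values of $f$ were used instead, then Lemma 2 and the proof of Theorem 1(ii) would apply with $\beta=1$. The error would be at most $CR$ outside an event of probability $O(\nu^{-c})$. It remains to bound the probability that one of the $O(L^{47})$ artificial points used falls in $\mathscr E$.

Given the start, each such point has density at most $1/(br)$, and lies within $h$ of $z_0$ and within $CR_0$ of $\mathscr C_1$. Given $\mathscr C_1$, the start is independent of $\mathscr E$, and it is spread. The probability in question is therefore at most
$$\frac{CL^{47}h}{br}\,E\int_{\mathscr E}I\{\operatorname{dist}(x,\mathscr C_1)\le CR_0\}\,dx\le CL^{61}\,E\int_{\mathscr E}N(x)\,dx .$$
Here $N(x)$ is the number of curves within $CR_0$ of $x$, and the inequality uses the exchangeability of the curves. By (4.1) and (4.2), $P\{N(x)>L^4\}\le\exp(-L^4)$. So by (4.7) the probability is $O(L^{-13})$.

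The mean squared error is thus at most $CR^2+CL^{-13}R_0^2=o(m^{-2})$.

Each value of $\tilde f$ needs only the signs in one square. With probability $1-O(\nu^{-1})$, every square contains at most $C\nu\sigma^2\le CL^{160}(1+m^2/\nu)$ design points. If this fails, report $z_0$. The number of responses used is then as stated.

*Proof of* (iii). By (4.5), the lens of $\mathscr C_1$ over $t_0$ contains a design point with probability at most $CL^3\nu/M\to0$. If it contains none, the data do not depend on its bit $\xi$. As in the proof of Theorem 2(i), every estimator has mean squared error at least $\{\frac18-o(1)\}w^2$.

For restoration, note first that a design point lies in no lens with probability at most $(1-w/8)^m\to0$. Two design points at distance $d$ lie in a common lens with probability at most $mw^2/d$, and cannot do so if $d>2a'$.

Exclude pairs consisting of a parent and its own offspring. The expected sum of $1/d$ over the remaining pairs with $d\le2a'$ is at most $C\nu^2a'$. For the three random designs this holds because such pairs have intensity at most $\nu^2$, and for the lattice it follows by direct summation. The expected number of these pairs that share a lens is therefore at most
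$$Cmw^2a'\nu^2\le CL^5\nu^2/M=o(\nu).$$

Hence all but an expected $o(\nu)$ design points lie in a lens that contains at most two design points. For such a point, disclose all the frames and all the other bits. Its color is then a fair sign which influences at most two responses. Since $\varphi>0$, every estimator of it errs with probability bounded away from zero. $\square$
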